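# Greedy daily assignment locks into an exact Wardropian Cycle when flows and travel times are fixed

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wardropian Cycle rotates drivers among routes until their average travel times coincide. Hoffmann, Bujak, Jamróz and Kucharski introduced these cycles along with a heuristic substitute: each day, give the fastest routes to the drivers who have lost the most time. We ask what this greedy rule does in the long run.

Consider $Q$ drivers on one origin-destination pair, with fixed route flows, fixed real travel times and a fixed order for breaking ties. We prove that after finitely many days the rule repeats an exact Wardropian Cycle, although imbalances acquired earlier may persist. Up to relabelling the drivers, the cycle does not depend on their history. For generic travel times no Wardropian Cycle is shorter. For integer times and a start from zero, the cycle is reached within a number of days polynomial in $Q$ and linear in the spread of the times. For rational times it can be computed beforehand by a linear programme of polynomial size.

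We then use this cycle to determine the cost of myopia. The greedy rule always minimises the next day's inequity. Yet, started from zero, its long-run mean inequity exceeds the best possible by a factor of $\Theta(Q^{2/3})$ in the worst case. Six routes suffice to attain this order.

## 1. Introduction

System Optimal assignment (Wardrop, 1952) generally sends drivers with the same origin and destination along routes of different durations. Hoffmann et al. (2025) remove this unfairness by letting drivers take turns. Their *Wardropian Cycle* keeps the route flows unchanged on every day and gives all drivers the same total time by its end.

Since their explicit cycles can be long, they also propose the *Greedy Assignment Rule*. It keeps an account of each driver's excess travel time and assigns the fastest routes to the largest accounts. They prove that the rule minimises the next day's inequity and keeps accounts bounded. In their simulations the accounts return to zero on some origin-destination (OD) pairs and keep oscillating on others, so they treat the rule as an approximation.

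What is this oscillation? We show that it is itself an exact Wardropian Cycle.

> **Lock-in: an illustrative example.** Three drivers share three routes, one driver per route, taking 7, 11 and 12 minutes. Under the greedy rule, their accounts relative to the 10-minute mean are
> $$(-3,1,2),\ (-1,2,-1),\ \mathbf{(0,-1,1)},\ (1,1,-2),\ (-2,2,0),\ \mathbf{(0,-1,1)},\ \dots$$
> The accounts never vanish together. However, from day 4 every driver rotates through the times 7, 12, 11, and averages exactly 10 minutes over any three consecutive days.

With integer times some repetition is inevitable, because there are finitely many states. That argument allows exponentially long transients and periods, allows the outcome to depend on history, and fails for irrational times. The actual behaviour is much more rigid.

For one OD pair with fixed flows, times and tie-breaking order, we contribute:

- a proof that the greedy rule locks into one canonical Wardropian Cycle from any initial accounts, with a bound on the time this takes (Theorem 2.4);
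- a description of this cycle, which has the minimum possible length for generic times (Proposition 2.5);
- a proof that if accounts starting at zero ever return to zero together, the day of first return depends only on the flows (Proposition 2.6);
- a linear programme that computes the cycle for rational times (Proposition 2.7);
- the exact order $Q^{2/3}$ of the worst-case ratio between the long-run inequity of the greedy rule, started from zero, and the optimum (Theorem 2.8);
- an extension of finite lock-in to periodically varying flows and times (Proposition 2.10).

### 1.1 Background

The model and the rule come from Hoffmann et al. (2025). Jamróz et al. (2025) study multi-day assignments in which drivers use routes in different proportions. Fair repeated assignment is also studied by Lim et al. (2025) and Adams and Segal-Halevi (2026). The greedy step is a classical row-balancing heuristic (Coffman and Yannakakis, 1984), and the range bound used below is standard in that setting. Czerwiński et al. (2026) bound the iterates of greedy vector balancing, and Niles-Weed et al. (2026) obtain an optimal constant for balancing with permutations. These last two works concern the size of the imbalance rather than the eventual schedule.

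The closest dynamical result we know concerns the hunger game of Li and Propp (2023), in which one state of largest deficit is served at each step. Huang and Tian (2026) prove that, for rational data, every periodic orbit of that game has the smallest conceivable period. Our rule serves all drivers at once according to their full ranking, and its data may be irrational.

The sorted accounts evolve under an order-preserving nonexpansive map of min-max type. The general theory of such maps yields periodic limiting behaviour (Gunawardena, 1994; Lemmens and Nussbaum, 2012). We go further by identifying the cycle, following individual drivers, bounding the transient and comparing the outcome with the optimum.

Two borrowed ideas are central. First, the existence and uniqueness in Proposition 2.2 are a case of a theorem of Waldspurger (2007). For a Weyl group with open chamber $C$, that theorem says that the sets $(\mathrm{id}-w)C$ partition the closed cone spanned by the positive roots. See also Meinrenken (2009), Bibikov and Zhgoon (2009) and McKeown (2017). We include a short proof because we need its construction. Our lock-in theorem thus shows that the greedy rule computes Waldspurger's permutation. Second, our passage from convergence to finite termination follows the argument of Motzkin and Schoenberg (1954) for their reflection method.

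Section 2 develops the theory, Section 3 gives an illustration and the extremal instances, and Section 4 concludes. Two longer estimates are proved in the appendices.

## 2. Methodology

There are $Q$ drivers and $K\ge2$ routes, with positive integer flows $Q_k$ summing to $Q$ and real times $t_1<\dots<t_K$. Routes of equal duration are merged. The flows need not be System Optimal. Put
$$\hat t=\frac1Q\sum_kQ_kt_k,\qquad \Delta=t_K-t_1,\qquad M=\gcd(Q_1,\dots,Q_K).$$
Let $d_1\le\dots\le d_Q$ list each deviation $t_k-\hat t$ exactly $Q_k$ times. We call the $d_i$ *steps*. They sum to zero.

We write $\|\cdot\|$ for the Euclidean norm. A vector $y$ is *sorted* if all its *gaps* $y_k-y_{k+1}$ are nonnegative, and $y^\downarrow$ is its sorted rearrangement. Permutations act by $(\pi y)_{\pi(i)}=y_i$.

### 2.1 Accounts, inequity and the greedy rule

A *schedule* is a sequence of account vectors $\mathcal D_0,\mathcal D_1,\ldots\in\mathbb R^Q$ in which every difference $\mathcal D_{j+1}-\mathcal D_j$ is a permutation of $d$. Its *inequity* on day $j$ is $I_j=\|\mathcal D_j\|^2/Q$. A block of consecutive daily assignments is a *Wardropian Cycle* if each driver's deviations over the block sum to zero.

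**Definition 2.1 (Greedy rule).** After day $j$, rank the drivers by decreasing account, breaking ties in favour of the lower driver number. On day $j+1$, the driver of rank $i$ receives the step $d_i$.

The *profile* $x^j=\mathcal D_j^\downarrow$ therefore obeys
$$x^{j+1}=G(x^j),\qquad G(x)=(x+d)^\downarrow .$$
By the rearrangement inequality (Hardy et al., 1952),
$$\|G(x)-G(y)\|\le\|x-y\|. \tag{1}$$

### 2.2 The canonical cycle

**Proposition 2.2 (a case of Waldspurger's theorem).** There is exactly one permutation $\pi$ for which some $z_1>\dots>z_Q$ satisfy
$$z_{\pi(i)}=z_i+d_i\qquad(i=1,\dots,Q). \tag{2}$$
Every such $z$ has $z_1-z_Q<\Delta$.

*Proof. Existence.* Consider the compact convex set of sorted vectors with sum zero and range at most $\Delta$. For $x$ in this set and $i<l$,
$$(x_i+d_i)-(x_l+d_l)=(x_i-x_l)-(d_l-d_i)$$
is a difference of two numbers in $[0,\Delta]$. So $G$ maps the set into itself, and by Brouwer's theorem it has a fixed point $x$.

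Form a directed multigraph on the distinct values of $x$, with an arc $i$ from $x_i$ to $x_i+d_i$. Since $G(x)=x$, every vertex has equal in-degree and out-degree. We remove cycles in rounds, as in the top trading cycles procedure (Shapley and Scarf, 1974). Starting at a vertex with remaining arcs, follow the remaining outgoing arc of smallest index until a vertex repeats, and delete the cycle so closed. Degrees stay balanced, so all arcs are eventually deleted.

Let $r(i)$ be the round in which arc $i$ is deleted, and let $\pi(i)$ be its successor on its cycle. Arcs with a common tail are deleted in different rounds, in increasing order of index. Hence, for small $\varepsilon>0$, the vector $z_i=x_i-\varepsilon r(i)$ is strictly decreasing and satisfies (2).

*Uniqueness.* If $(\pi',z')$ is another solution, then
$$\|z-z'\|=\|\pi(z+d)-\pi(z'+d)\|=\|z-\pi\pi'^{-1}z'\|.$$
Both $z$ and $z'$ are strictly decreasing, so the strict rearrangement inequality gives $\pi=\pi'$.

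*Range.* Write $z_1=z_i+d_i$ and $z_Q=z_l+d_l$. Since $d_1<0<d_Q$, we have $i\ne1$ and $l\ne Q$, so $d_i>0>d_l$. Thus $z_i<z_l$, and $z_1-z_Q<d_i-d_l\le\Delta$. ∎

**Definition 2.3.** The cycles of $\pi$ are called *rings*, and $z_i$ is the *position* of rank $i$. In the *canonical cycle*, the driver at rank $i$ receives $d_i$ and moves to rank $\pi(i)$ every day. The greedy rule is *locked from day $N$* if, for all $j\ge N$ and all $i$, the driver ranked $i$ after day $j$ is ranked $\pi(i)$ after day $j+1$.

By (2), the steps around each ring sum to zero. The canonical cycle is thus a Wardropian Cycle whose length is the order of $\pi$. A driver on a ring of length $\ell$ averages exactly $\hat t$ over any $\ell$ consecutive days.

### 2.3 The greedy rule always locks in

Let $R$ be $\Delta$ plus the range of $\mathcal D_0$. Let $\delta$ be the smallest nonzero value of $|\sum_{i\in S}d_i|$ over $S\subseteq\{1,\dots,Q\}$.

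**Theorem 2.4.** For all flows, real travel times and initial accounts, the greedy rule is locked from some day
$$N=O(Q^{10}R/\delta),$$
where the implied constant is absolute. For integer times and $\mathcal D_0=0$, this gives $N=O(Q^{11}\Delta)$.

*Proof.* Here we show that $N$ is finite. The bound is proved in Appendix A, and the integer case follows from $\delta\ge1/Q$.

*Step 1: the profile approaches a periodic sequence.* Define
$$Tx=\pi(x+d)=z+\pi(x-z).$$
This is an isometry of finite order, and $G(x)=(Tx)^\downarrow$. Let $e_j=\|x^{j+1}-Tx^j\|_1$.

Put $y=Tx^j$ and $\lambda_k=\sum_{i\le k}(y_i^\downarrow-y_i)$. Then $\lambda_k\ge0$, $\lambda_Q=0$ and $e_j\le2\sum_k\lambda_k$. Suppose all gaps of $w'=Tw$ are at least $\sigma>0$. Summation by parts gives
$$\|x^j-w\|^2-\|x^{j+1}-Tw\|^2
=2\langle y^\downarrow-y,w'\rangle
=2\sum_{k<Q}(w'_k-w'_{k+1})\lambda_k\ge\sigma e_j. \tag{3}$$
Taking $w=z$ shows that $\sum_je_j<\infty$. Consequently $T^{-j}x^j$ converges to some $u$. The sequence $u^j=T^ju$ is periodic, and
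$$\rho_j:=\|x^j-u^j\|\longrightarrow0.$$
Each $u^j$ is a limit of sorted vectors, so it is sorted.

*Step 2: the profile reaches this sequence.* Only finitely many gap values occur among the $u^j$. For large $j$, all positive ones exceed $2\rho_j$. Since $\|Tx^j-u^{j+1}\|=\rho_j$, sorting $Tx^j$ then only permutes coordinates within blocks on which $u^{j+1}$ is constant. Hence $\rho_{j+1}=\rho_j$ for all large $j$. As $\rho_j\to0$, we eventually have $\rho_j=0$ and $x^{j+1}=Tx^j$.

*Step 3: drivers stop exchanging places.* From then on, call $x_i^j-z_i$ the *offset* of the driver at rank $i$. Moving every driver from rank $i$ to rank $\pi(i)$ would order the new accounts correctly and preserve every driver's offset. The actual ranking can differ from this one only within groups of equal accounts.

In such a group, offsets strictly increase with rank. Tie-breaking therefore redistributes them in increasing order of driver number. Count the pairs of drivers $a<b$ in which $a$ has the larger offset. A subsequence can be put in increasing order by exchanging inverted pairs, and each exchange lowers this count. The count thus falls on every day on which some driver does not follow $\pi$, and is unchanged otherwise. There are fewer than $Q^2$ such days. ∎

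After lock-in, each account equals the driver's current position plus a constant offset. This is why the accounts can oscillate without ever vanishing together, even though every full cycle is exactly fair.

### 2.4 Length of the cycle and return to zero

The *rota* of a ring is its cyclic sequence of routes. Its *count vector* records how often it uses each route.

**Proposition 2.5.**

1. Every ring has length at most $Q/M$.
2. There are at most $K-1$ different rotas.
3. Suppose $t_2-t_1,\dots,t_K-t_1$ are linearly independent over $\mathbb Q$, as holds for almost all times. Then every ring has length $Q/M$, and no Wardropian Cycle with the given flows is shorter.

*Proof.* Take any nonempty multiset of rings of one instance, with their positions. Shift the copies slightly to make all positions distinct. Higher positions still have weakly smaller steps. By uniqueness in Proposition 2.2, this multiset is the canonical system of rings for the steps it uses.

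For (1), apply this observation to $M$ copies of the rings for the flows $Q_k/M$.

For (2), the observation shows that two multisets of rings with the same total route counts have the same rotas, with the same multiplicities. An integer relation among the count vectors of different rotas, split into its positive and negative parts, would contradict this. These vectors are therefore linearly independent. They all lie in the hyperplane $\sum_kv_k(t_k-\hat t)=0$, which has dimension $K-1$.

For (3), suppose a driver averages $\hat t$ over $n$ days, using route $k$ on $v_k$ of them. Then $\sum_k(v_k-nQ_k/Q)t_k=0$, and the coefficients sum to zero. Independence gives $v_k=nQ_k/Q$ for every $k$, so $Q/M$ divides $n$. This applies to every ring and every Wardropian Cycle. Now use (1). ∎

Split the ranks into consecutive blocks of sizes $Q_1,\dots,Q_K$. Let $\beta$ be the permutation that reverses the order of the blocks and preserves the order within each block. It depends only on the flows.

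**Proposition 2.6.** Start the greedy rule at $\mathcal D_0=0$. If $\mathcal D_n=0$ for some $n\ge1$, then $\pi=\beta$, and the first such $n$ is the order of $\beta$.

*Proof.* The profile is periodic from day 0. The relation $x^{j+1}=Tx^j$ holds eventually, so it holds for all $j$. In particular, $\pi d=x^1$ is sorted, so $\pi$ reverses the blocks. By (2), $\pi$ is increasing within each block. Hence $\pi=\beta$. Finally, $x^n=z-\pi^nz$ vanishes exactly when $\pi^n$ is the identity. ∎

### 2.5 Computing the cycle in advance

**Proposition 2.7.** For rational times, $\pi$ can be computed in time polynomial in $Q$ and the bit length of the times.

*Proof.* Maximise $\langle x,d\rangle$ over sorted $x$ subject to
$$\sum_{i\le k}(x+d)^\downarrow_i\le\sum_{i\le k}x_i\qquad(1\le k<Q).$$
This is a linear programme of polynomial size. Indeed, the $k$-th constraint is equivalent to the existence of $\nu_k\in\mathbb R$ and $\mu_{ik}\ge0$ with
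$$\mu_{ik}\ge x_i+d_i-\nu_k,\qquad k\nu_k+\sum_i\mu_{ik}\le\sum_{i\le k}x_i.$$

Feasibility says that $x$ majorises $x+d$. Thus $\|x+d\|^2\le\|x\|^2$, with equality exactly when $x+d$ is a permutation of $x$. Equivalently, $\langle x,d\rangle\le-\|d\|^2/2$, with equality exactly when $G(x)=x$. A fixed point exists, so every optimal solution is one. The cycle deletion in Proposition 2.2 then gives $\pi$. ∎

An operator can therefore run the canonical cycle from the first day. Accounts starting at zero then stay in $(-\Delta,\Delta)$, and each returns to zero after every turn of its ring.

### 2.6 The cost of myopia

For a schedule with $\mathcal D_0=0$, define its *long-run inequity* as $\liminf_{J\to\infty}J^{-1}\sum_{j=1}^JI_j$. Let $I^{\rm gr}$ be its value for the greedy rule, and let $I^{\rm opt}$ be the infimum over all schedules.

**Theorem 2.8.**

1. In every instance, the greedy rule started from zero satisfies $I_j\le640\,Q^{2/3}I^{\rm opt}$ on every day. In particular, $I^{\rm gr}\le640\,Q^{2/3}I^{\rm opt}$.
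2. For every integer $h\ge2$, there is an instance with six routes, integer times and $Q=h^3+4h+1$ in which $I^{\rm gr}\ge(h^2/1344)\,I^{\rm opt}$.

Part (2) is proved in Section 3.3. For part (1), we first normalise the positions. Add a constant to $z$ so that $z_i>0$ whenever $d_i<0$, and $z_i<0$ whenever $d_i>0$. Ranks with $d_i=0$ are fixed by $\pi$, and we reset their positions to zero. The resulting $z$ is sorted and satisfies (2), so $G(z)=z$.

The key estimate says that if any schedule has small inequity, few canonical positions are far from zero.

**Lemma 2.9.** Let $\mathcal D'$ be any schedule, and put $Y=\liminf_JJ^{-1}\sum_{j=1}^J\|\mathcal D'_j\|^2$. For every $s>0$,
$$\#\{i:s<|z_i|\le2s\}\le2^{16}\,(Y/s^2)^3 .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.8(1).* Take any schedule with finite $Y$, and set $s_0^2=2^7YQ^{-1/3}$. Apply the lemma at the scales $s_r=2^rs_0$:
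$$\|z\|^2\le Qs_0^2+\sum_{r\ge0}4s_r^2\cdot\frac{2^{16}Y^3}{s_r^6}
\le Qs_0^2+\frac{2^{19}Y^3}{s_0^4}=160\,Q^{2/3}Y.$$
By (1), $\|x^j-z\|\le\|x^0-z\|=\|z\|$. Hence $\|\mathcal D_j\|^2\le4\|z\|^2\le640\,Q^{2/3}Y$. Divide by $Q$ and take the infimum over schedules. ∎

### 2.7 Weekly patterns

**Proposition 2.10.** Suppose the same $Q$ drivers face flows and times that repeat with period $p$, and deviations are measured from each day's mean. There is a $p$-periodic sequence of permutations $\pi_j$ such that, from any initial accounts, the greedy ranks eventually move by $\pi_j$ between days $j$ and $j+1$. Each driver then repeats a sequence of at most $pQ$ routes with total deviation zero.

*Proof.* Let $d^j$ be the steps used on day $j+1$. Take $\Delta$ to be their largest daily range. Brouwer's theorem, applied to the composition of the $p$ daily maps, gives a $p$-periodic sequence of profiles.

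Run the cycle deletion of Proposition 2.2 on the balanced multigraph whose vertices are pairs (day modulo $p$, account value). It gives $p$-periodic permutations $\pi_j$ and strictly decreasing vectors $z^j$ with $z^{j+1}=\pi_j(z^j+d^j)$.

The isometries $T_jx=z^{j+1}+\pi_j(x-z^j)$ compose over one period to a map of finite order. Steps 1–3 of Theorem 2.4 therefore apply with $z^j$ in place of $z$, and $T_{j-1}\cdots T_0$ in place of $T^j$. Once offsets are constant, each driver returns to the same rank and account within $Q$ periods. ∎

### 2.8 Method summary and limitations

1. We assume a fixed set of drivers, and constant or periodic flows and times. Random demand is not covered.
2. Lock-in makes each subsequent cycle fair. It need not repay imbalances from the transient.
3. The minimum-length statement requires the genericity condition in Proposition 2.5.
4. We have not optimised the power of $Q$ in Theorem 2.4 or the constants in Theorem 2.8. These worst-case bounds are not estimates for a particular city.

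## 3. Results

### 3.1 Illustration

The example of Hoffmann et al. (2025) has flows $(8,6,4)$ and times $(9,14,15)$. Halving the flows gives
$$d=(-3,-3,-3,-3,2,2,2,3,3).$$
Equation (2) holds for
$$z=(4,\,3,\,2.6,\,2.4,\,2,\,1,\,0,\,-0.4,\,-0.6),\qquad \pi=(1\;6\;2\;7\;5)(3\;8)(4\;9).$$

In the full instance, ten drivers therefore end up on the five-day rota $(9,14,9,14,14)$, and eight on the two-day rota $(9,15)$. This is the split that Hoffmann et al. construct separately by flow partition. The greedy rule finds it from any initial accounts.

Since $\pi\ne\beta$, accounts starting at zero never return to zero together. For the halved flows, direct iteration from zero gives
$$x^{10}=x^{15}=(2,2,1,1,1,-1,-2,-2,-2).$$

### 3.2 Lock-in can take linearly many days

Let $h\ge1$ be an integer, $a=3h+3$ and $d=(-a,1,a-1)$. For $0\le m\le h$, four greedy steps give
$$\begin{aligned}
(m,m,-2m)&\to(a-1-2m,\;m+1,\;m-a)\to(m+2,\;m-1,\;-1-2m)\\
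&\to(a-2-2m,\;m,\;m+2-a)\to(m+1,\;m+1,\;-2m-2).
\end{aligned}$$
Starting from zero, the top coordinates of $x^{4h}$ and $x^{4h+3}$ are thus $h$ and $h+1$.

No nonempty proper subset of the steps sums to zero, so $\pi$ is a 3-cycle and locked profiles repeat every three days. Hence $N>4h$, while $R/\delta=6h+5$. The linear dependence on $R/\delta$ in Theorem 2.4 is necessary already for three drivers.

### 3.3 Six routes attain the exponent 2/3

*Proof of Theorem 2.8(2).* Put $a=h^3$, $\eta=h^2$ and $L=2h^3$. Take mean time $3h^3$ and the following routes.

| Deviation | $-(L+\eta)$ | $-L$ | $-1$ | $a$ | $L$ | $L+\eta$ |
|---|---|---|---|---|---|---|
| Flow | $h$ | $h$ | $a$ | $1$ | $h$ | $h$ |

*The greedy outcome.* Form $h$ two-element rings at positions $\pm(L+\eta)/2$ and $h$ at positions $\pm L/2$. Add one ring at positions $-a/2,-a/2+1,\dots,a/2$, with step $a$ at the bottom and step $-1$ elsewhere. Higher positions have weakly smaller steps. After separating the copies slightly, Proposition 2.2 shows that these are the canonical rings.

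By Theorem 2.4, eventually each of $a+1$ drivers cycles through $a+1$ account values spaced one unit apart. Whatever the offset, their mean square is at least $a^2/12$. Thus $QI^{\rm gr}\ge h^9/12$.

*A better cycle.* Instead, form $h$ groups that rotate through the steps
$$(L+\eta,\;-L,\;\underbrace{-1,\dots,-1}_{\eta}),$$
and one group that rotates through the step $a$ followed by $h$ copies of $(L,-L-\eta)$. Each group has one driver per step. Each list sums to zero, and together the lists use exactly the given flows. This defines a Wardropian Cycle.

Let $y$ collect the partial sums of all the lists. Each of the first $h$ lists contributes at most $9h^6+\eta^3=10h^6$ to $\|y\|^2$. The last has $2h$ nonzero partial sums, all in $[0,3h^3]$. Hence $\|y\|^2\le28h^7$.

Starting from zero, the account vector on any day is a difference of two permutations of $y$. Its squared norm is at most $112h^7$. Therefore $QI^{\rm opt}\le112h^7$, and $I^{\rm gr}/I^{\rm opt}\ge h^2/1344$. ∎

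The greedy rule cancels the large steps against each other and repays a loss of $h^3$ one unit at a time. The better cycle uses the differences between the large steps to divide this loss into $h$ parts.

## 4. Conclusions

With fixed flows, times and tie-breaking order, the greedy heuristic ends by repeating an exact Wardropian Cycle. Its rotas are independent of history, and for generic times they are as short as possible. The same cycle governs the rule's long-run inequity, which can exceed the optimum by a factor of order $Q^{2/3}$, and by no larger order. Three questions remain.

**How does the transient depend on the number of drivers?** The dependence on $R/\delta$ is sharp, but we do not know the correct power of $Q$.

**Do the rotas survive noise?** Small fluctuations in travel times perturb the offsets. It would be useful to know how often they make drivers exchange places.

**Can a simple rule avoid the cost of myopia?** We do not know an efficiently computable rule whose long-run inequity is always within a constant factor of the optimum.

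## Appendix A. Proof of the time bound in Theorem 2.4

We keep the notation $T,e_j,u^j,\rho_j$ of Section 2.3, and put $\gamma=\delta/Q$ and $\kappa=Q^{3/2}$.

**A.1 The positions can be chosen with all gaps at least $\gamma$.** Equation (2) allows us to add a separate constant to each ring. Form a graph whose vertices are the rings. For each $k<Q$, draw an arc from the ring of $k$ to the ring of $k+1$, of length $z_k-z_{k+1}-\gamma$. By the standard criterion for difference constraints, suitable constants exist if there is no negative cycle.

Consider a simple cycle, possibly a loop, with arcs $k_1,\dots,k_r$ indexed cyclically. Then
$$0<\sum_l(z_{k_l}-z_{k_l+1})=\sum_l(z_{k_{l+1}}-z_{k_l+1}).$$
By (2), each term on the right is a sum of steps along part of one ring. These rings are distinct, so the total is a subset sum of $d$. It is therefore at least $\delta\ge r\gamma$, as required.

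Fix such a $z$. Translate both $z$ and $\mathcal D_0$ to have sum zero, which changes no ranking. Proposition 2.2 then gives $\|x^0-z\|\le\sqrt Q\,R$.

**A.2 Small violations can be repaired.** For real $\sigma$, let $P_\sigma$ be the set of $w$ such that every gap of every $T^jw$ is at least $\sigma$. This set is invariant under $T$. With $c=w-z$, its constraints read
$$c_b-c_a\le z_k-z_{k+1}-\sigma,\qquad (a,b)=(\pi^{-j}(k),\pi^{-j}(k+1)). \tag{4}$$
For each $k$, the pair $(a,b)$ has period at most $Q^2$ in $j$. It therefore suffices to check $0\le j<Q^2$.

We claim that, for $0\le\sigma\le\gamma$ and $v\ge0$,
$$w\in P_{\sigma-v}\quad\Longrightarrow\quad\operatorname{dist}(w,P_\sigma)\le\kappa v. \tag{5}$$
View each constraint (4) as an arc $a\to b$ whose length is its right-hand side. All lengths are nonnegative. Let $c'_b$ be the minimum of $c_a$ plus the path length, over all $a$ and all paths from $a$ to $b$, including the empty path. Then $c'$ satisfies (4). A minimising path has fewer than $Q$ arcs, and $c$ violates each by at most $v$. Thus $c_b-Qv\le c'_b\le c_b$, which proves (5).

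On $P_0$ we have $G=T$. By (1), $\rho_j$ is therefore nonincreasing, and $\|x^{j+l}-T^lw\|\le\|x^j-w\|$ for all $w\in P_0$. Applying $T^{-l}$ and letting $l\to\infty$ gives $\|u^j-w\|\le\|x^j-w\|$. Hence
$$\rho_j\le2\operatorname{dist}(x^j,P_0),\qquad\text{and in particular}\quad\rho_0\le2\sqrt Q\,R. \tag{6}$$

**A.3 The distance halves quickly.** Suppose $\rho_j\le\rho$ with $\rho>0$, and put $\sigma=\min(\gamma,\rho)$. Since $u^j\in P_0$, (5) gives $w\in P_\sigma$ with $\|x^j-w\|\le\rho+\kappa\sigma\le2\kappa\rho$. Summing (3) along the orbit of $w$ yields
$$\sum_{l\ge j}e_l\le4\kappa^2\rho^2/\sigma.$$

Among the next $\lceil16\kappa^3\rho/\sigma\rceil$ blocks of $Q^2$ days, there is one on which the $e_l$ sum to at most $v=\rho/(4\kappa)$. Let $l$ be its first day. For $0\le r<Q^2$, the vector $T^rx^l$ is within $\ell_1$-distance $v$ of the sorted vector $x^{l+r}$. So $x^l\in P_{-v}$, and (5) and (6) give $\rho_l\le\rho/2$.

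A halving thus takes at most $16Q^{13/2}\max(1,\rho/\gamma)$ days. Summing a geometric series shows that $\rho_j\le\gamma$ after $O(Q^8R/\delta)$ days. From then on,
$$\rho_{j+\tau}\le\rho_j/2,\qquad\tau=\lceil16Q^{13/2}\rceil. \tag{7}$$

**A.4 Few further halvings are possible.** Let $\mathcal G$ be the set of positive gaps of the vectors $u^j$. The periodicity noted after (4) gives $|\mathcal G|\le Q^3$. Put $\theta=1/(8\kappa\tau)$. We claim that if $\rho=\rho_j\in(0,\gamma]$, then $\mathcal G$ meets $(\theta\rho,2\rho]$.

Suppose not, and take $l\ge j$. Split the ranks into blocks at the gaps of $u^{l+1}$ that exceed $2\rho$. All other gaps are at most $\theta\rho$. So some vector $\bar u$, constant on each block, satisfies $\|\bar u-u^{l+1}\|\le\kappa\theta\rho$.

Since $\|Tx^l-u^{l+1}\|\le\rho$, sorting $Tx^l$ acts within the blocks and preserves its distance to $\bar u$. Therefore $\rho_{l+1}\ge\rho_l-2\kappa\theta\rho$. Iterating gives $\rho_{j+\tau}\ge3\rho/4$, which contradicts (7).

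Every positive term of $\rho_j,\rho_{j+\tau},\rho_{j+2\tau},\dots$ consequently lies in $[g/2,g/\theta)$ for some $g\in\mathcal G$. By (7), each such interval contains $O(\log Q)$ terms. The distance is thus zero after $O(Q^{19/2}\log Q)$ further days.

**A.5 Ties settle quickly.** By Step 3 in Section 2.3, fewer than $Q^2$ later days fail to follow $\pi$. Moreover, once $Q^2$ consecutive days follow $\pi$, all later days do. To see this, continue the motion by $\pi$ indefinitely. For each $k$, the identities and accounts of the drivers at ranks $k$ and $k+1$ repeat with period at most $Q^2$. Every required comparison has therefore already been made correctly.

Ties thus settle within $O(Q^4)$ further days. Adding the three phases and using $R\ge\delta$ gives $N=O(Q^{10}R/\delta)$. ∎

## Appendix B. Proof of Lemma 2.9

We may assume that $Y$ is finite. By symmetry under changing all signs and reversing the ranks, it suffices to show that at most $2^{15}(Y/s^2)^3$ positions lie in $(s,2s]$. Assume there is at least one.

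Averaging the inequality $\|d\|^2\le2\|\mathcal D'_j\|^2+2\|\mathcal D'_{j+1}\|^2$ gives $\|d\|^2\le4Y$. Put
$$B=\{i:d_i>s\},\qquad m=|B|,\qquad S=\{i:z_i\le s,\ d_i\le s\}.$$
Positive steps start at negative positions, so no step from $S$ lands above $s$. A ring with a position above $s$ also contains a positive step, and hence a negative position. It must therefore climb above $s$ by a step in $B$. Consequently
$$1\le m\le4Y/s^2. \tag{8}$$

**Large steps.** The number of indices with $|d_i|>s/2$ is at most $16Y/s^2$. By (8), this is at most $2^8(Y/s^2)^3$.

**Small steps.** It remains to bound the size of
$$A=\{i:s<z_i\le2s,\ |d_i|\le s/2\}.$$
Suppose $A$ is nonempty, and let $b=\min_{i\in A}|d_i|>0$. Because $d$ is monotone, every negative step in $S$ has size at most $b$.

By the same monotonicity, an orbit of $\pi$ starting in $A$ stays in $A$ until it lands at a position in $(s/2,s]$. It descends by at least $b$ at each step. Let $n\ge1$ be the number of indices $i\in A$ with $\pi(i)\notin A$. Each maximal run in $A$ has at most $s/b+1\le2s/b$ elements, so
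$$|A|\le2ns/b. \tag{9}$$

Now split $S$ into whole rings and maximal runs along $\pi$. The steps of a whole ring sum to zero. Every other run exits into $B$, whose positions are negative and no higher than any position in $S$. By (2), the steps of such a run have nonpositive sum. At least $n$ runs start above $s/2$, namely those entered from $A$. Hence
$$\sum_{i\in S}d_i\le-ns/2. \tag{10}$$

**Comparison with the other schedule.** Put $w=ns/(8m)$ and $\varphi(y)=\max(-w,\min(w,y))$. Consider the change in $\varphi$ of a driver's account under $\mathcal D'$ on a day when the driver receives $d_i$.

- If $i\in B$, the change is at most $2w$.
- If $i\notin B\cup S$, the step is negative and the change is at most zero.
- If $i\in S$ and $d_i\ge0$, the change is at most $d_i$.
- If $i\in S$ and $d_i<0$, the change equals $d_i$ when both the old and new accounts lie in $[-w,w]$. Otherwise it is at most $0\le d_i+b$.

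At most $\|\mathcal D'_j\|^2/w^2$ accounts lie outside $[-w,w]$ on day $j$. Let $\Phi_j$ be the sum of $\varphi$ over all accounts on that day. Using (10),
$$\Phi_{j+1}-\Phi_j\le-\frac{ns}2+2wm+\frac b{w^2}\left(\|\mathcal D'_j\|^2+\|\mathcal D'_{j+1}\|^2\right).$$

The sequence $\Phi_j$ is bounded and $2wm=ns/4$. Averaging over days therefore gives $ns/4\le2bY/w^2$. Combining this with (9) and (8),
$$|A|\le\frac{16Y}{w^2}=\frac{2^{10}m^2Y}{n^2s^2}\le2^{14}\left(\frac Y{s^2}\right)^3 .$$
Adding the indices with large steps gives at most $2^{15}(Y/s^2)^3$ positions in $(s,2s]$, as required. ∎
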